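# On the Price of Outlier Robustness in Adversarially Robust Multivariate Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sensitive an estimator must be to an adversary who moves all data points, given a bound on its bias under outliers. Sensitivity is measured by the adversarial influence function (AIF) for an $\ell_p$ budget, $1\le p\le2$, and all estimators are allowed. For a location family in $\mathbb R^m$ with known noise distribution and bounded covariance, we construct a functional with dimension-free bias whose AIF, at every distribution, is $O(\sqrt{\min\{p/(p-1),m\}})$. This order is optimal under a Fisher information bound. The two kinds of robustness are then compatible in all dimensions exactly when $p>1$. The construction extends to general parametric models, including Gaussian location-scatter estimation and linear regression. When only a covariance bound on the noise is known, we determine the entire tradeoff for $1\le p<2$: the smallest AIF at bias $B$ has order $1+m^{1/p-1/2}/B$. It is attained through a new $M$-estimator of scatter.

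## 1. Introduction

Classical robust statistics protects an estimate against a fraction $\varepsilon$ of outliers. Lai and Bayraktar [17] considered an attacker who instead moves every data point, subject to an $\ell_p$ budget. They called the rate at which this attacker can move the estimate the adversarial influence function (AIF). For $p=1$ it is closely related to Hampel's local-shift sensitivity [12]. Bayraktar and Lai [4] computed the AIF of multivariate $M$-estimators. For the location and scale of scalar observations, they also optimized its tradeoff with gross-error sensitivity within a class of monotone $M$-estimators.

The applications that motivate [4] are high dimensional, and there the restriction to $M$-estimators is costly. The contamination bias of locally linear estimators grows like $\sqrt m$ in dimension $m$, while minimum distance estimators have dimension-free bias [10, 13]. Efficient algorithms also avoid the factor $\sqrt m$ [9, 16]. These estimators use the whole dataset to decide which points to discount, and an attacker can influence that decision. Two questions follow: 1) Can an estimator have dimension-free bias and dimension-free AIF at once? 2) When it cannot, what is the best tradeoff?

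Existing results address different quantities. The papers [8, 20, 21] bound the estimation error under Wasserstein perturbations, the last two in the presence of outliers. Such bounds do not control the difference between the estimates on two nearby datasets. The papers [11, 15] study mean square sensitivity at the uncontaminated model and its tradeoff with variance. The paper [14] studies sensitivity to replacing points of a clean sample. Here we consider the AIF at all distributions, including contaminated ones, and we optimize over all estimators.

First, we treat parametric models. Write $r=p/(p-1)$. For a location family with known noise distribution, bounded covariance and bounded Fisher information, we show that the smallest AIF compatible with bias of optimal order is, for fixed $\varepsilon$, of order
$$\sqrt{\min\{r,m\}}.$$
Thus the price of outlier robustness is independent of the dimension for every $p>1$. At $p=1$ it is $\sqrt m$, and the whole tradeoff at bias $B$ has order $1+\varepsilon\sqrt m/B$. Our estimator smooths the data and the model and then clips the difference of the two densities. Such estimating equations come from minimum disparity estimation [5, 18, 2]. What we add is the dimension-free analysis and a matching lower bound for arbitrary estimators.

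Second, we treat noise of unknown shape with bounded covariance. For $1\le p<2$ we determine the full curve,
$$\text{smallest AIF at bias }B\ \asymp\ 1+\frac{m^{1/p-1/2}}{B}.$$
In particular, an estimator whose AIF is within a constant of that of the sample mean can have bias of order $m^{1/p-1/2}$, and no smaller. The optimal estimator resembles Maronna's $M$-estimator of scatter [19], with the inverse scatter matrix replaced by a positive power tuned to $p$. The main difficulty is to prove that its weights are stable in $L_p$ when the fixed point map is far from a contraction.

Section 2 sets up the model. Section 3 gives a general lower bound and a general construction. Section 4 states the optimal tradeoffs, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Model

### 2.1 Problem Formulation

Throughout,
$$1\le p\le 2,\qquad r=\frac p{p-1}\in[2,\infty],\qquad \alpha=\frac1p-\frac12=\frac12-\frac1r .$$
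A larger $p$ gives a weaker attacker, to whom the upper bounds for $p=2$ apply.

Let $\mathcal P_p$ be the laws on $\mathbb R^m$ with finite $p$th moment, equipped with the Wasserstein distance $W_p$. An estimator is a functional $T:\mathcal P_p\to\mathbb R^q$, applied to the empirical law $P_N$ of $x_1,\dots,x_N$. The attacker adds vectors $\Delta x_n$ satisfying
$$\Big(\frac1N\sum_n|\Delta x_n|^p\Big)^{1/p}\le\delta,\tag{2.1}$$
which moves $P_N$ by at most $\delta$ in $W_p$. We use the Euclidean norm $|\cdot|$ for both data points and estimates, whereas [4] uses the entrywise $\ell_p$ norm and the $\ell_1$ norm. Define
$$\operatorname{AIF}(T,P,p)=\limsup_{\delta\downarrow0}\ \sup_{W_p(P,P')\le\delta}\frac{|T(P')-T(P)|}{\delta},\qquad \operatorname{AIF}^*(T,p)=\sup_P\operatorname{AIF}(T,P,p).$$
Since $\mathcal P_p$ is a geodesic space, $\operatorname{AIF}^*(T,p)$ is the Lipschitz constant of $T$.

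For a centered law $F$, let $F_\theta$ be its translate by $\theta$, and let
$$\mathcal N_\varepsilon(F_\theta)=\{(1-\varepsilon)F_\theta+\varepsilon H:\ H\in\mathcal P_p\}.$$
For a class $\mathcal F$ of noise laws, the optimal tradeoff is
$$A_p(\mathcal F,\varepsilon,B)=\inf\big\{\operatorname{AIF}^*(T,p):\ |T(P)-\theta|\le B\text{ for all }F\in\mathcal F,\ \theta\in\mathbb R^m,\ P\in\mathcal N_\varepsilon(F_\theta)\big\}.$$
Comparing $F_0$ with $F_\theta$ as $|\theta|\to\infty$ shows that $A_p\ge1$. We write $\mathcal C$ for the class of centered laws with covariance at most $I$.

### 2.2 Notation and Standard Facts

We write $\|\cdot\|_k$ for $L_k$ norms, $\|\cdot\|_{S_k}$ for Schatten norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The vector $G$ is standard Gaussian and independent of everything else. We use three standard facts.

* Stein's interpolation theorem for analytic families holds for $L_k$ spaces and for Schatten classes [22, Chapter 2].
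* In an eigenbasis of a symmetric matrix $\Sigma$, the derivative of $\Sigma\mapsto\phi(\Sigma)$ multiplies entry $(i,j)$ by the divided difference $(\phi(\lambda_i)-\phi(\lambda_j))/(\lambda_i-\lambda_j)$ [6, Theorem V.3.3].
* For $0\le a\le1$, the function $\sinh(at)/\sinh t$ is the Fourier transform of a positive measure of mass $a$ [7].

## 3. Characterizing AIF under Contamination

### 3.1 A Lower Bound for All Estimators

A robust estimator must follow a shift of the inliers and largely ignore a shift of the outliers. The next result uses the fact that a relative shift of the two groups can be imitated by exchanging points between them.

Suppose that $F$ has finite second moments and a weakly differentiable density $f$, whose score $\varrho=-\nabla f/f$ satisfies
$$\mathbb E_F|\varrho|^2\le\kappa^2m.\tag{3.1}$$
Fix $\varepsilon\in(0,1/2)$ and $R>0$, and put $\tau=4R/(\varepsilon\sqrt m)$. Consider the data
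$$x_n=\theta+z_n+\xi_ny,\qquad n=1,\dots,N.\tag{3.2}$$
Here $z_n\sim F$, $y\sim N(0,\tau^2I)$, and $\xi_n$ equals $0$ with probability $1-\varepsilon$ and is otherwise uniform on $(0,1)$. All these variables are independent.

**Proposition 3.1.** *Let $t:(\mathbb R^m)^N\to\mathbb R^m$ be $L$-Lipschitz for the norm in (2.1). Suppose that $\mathbb E|t-\theta|^2\le R^2$ under (3.2) for every $\theta$. Then, for an absolute $c>0$,*
$$LR\ \ge\ \frac{\varepsilon}{8\kappa}\max\Big\{\frac{\sqrt m}{N^{1/r}},\ c\,\varepsilon^{1/r}\sqrt{\min\{r,m\}}\Big\}.$$

*Proof.* Mollification preserves $L$ and changes $t$ uniformly by as little as we wish, so we may assume that $t$ is smooth. Let $J_n=\partial t/\partial x_n$, and draw $\theta\sim N(0,\omega^2I)$. Gaussian integration by parts in $\theta$ and in $y$ gives
$$\mathbb E\sum_n\operatorname{tr}J_n=\frac{\mathbb E[\theta\cdot t]}{\omega^2}\ge m-\frac{R\sqrt m}{\omega},\qquad \mathbb E\sum_n\xi_n\operatorname{tr}J_n=\frac{\mathbb E[y\cdot(t-\theta)]}{\tau^2}\le\frac{\varepsilon m}4 .$$

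Put $k(0)=0$ and $k(v)=\int_v^1(u-\varepsilon/2)\,du\in[0,1/2]$ for $0<v\le1$. By Fubini's theorem, $\mathbb E[(\xi_n-\varepsilon/2)h(\xi_n)]=\mathbb E[k(\xi_n)h'(\xi_n)]$ for smooth $h$. Integrating by parts in $z_n$ and then using this identity, we get
$$\mathbb E[(\xi_n-\varepsilon/2)\operatorname{tr}J_n]=\mathbb E[(\xi_n-\varepsilon/2)\varrho(z_n)\cdot t]=\mathbb E[k(\xi_n)\varrho(z_n)\cdot J_ny].$$
With $v_n=NJ_ny$, these relations give
$$\frac{\varepsilon m}4-\frac{R\sqrt m}\omega\le\frac12\,\mathbb E\,\frac1N\sum_n1_{\{\xi_n>0\}}|\varrho(z_n)|\,|v_n|.\tag{3.3}$$

Apply the Lipschitz condition to perturbations $\Delta x_n=a_ny$. By duality, $(N^{-1}\sum_n|u\cdot v_n|^r)^{1/r}\le L|y|$ for every unit vector $u$. Hence
$$\max_n|v_n|\le N^{1/r}L|y|,\qquad\Big(\frac1N\sum_n|v_n|^r\Big)^{1/r}\le\frac{L|y|}{c_r}.$$
The second bound follows by averaging over $u$ on the sphere, with $c_r=\|u_1\|_r\ge c\sqrt{\min\{r,m\}/m}$.

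Since $\mathbb E|y|\le4R/\varepsilon$, the first bound shows that the right side of (3.3) is at most $2\kappa\sqrt m\,N^{1/r}LR$. The second bound and Hölder's inequality show that it is at most $2\kappa\sqrt m\,\varepsilon^{-1/r}LR/c_r$. Let $\omega\to\infty$. ∎

### 3.2 A Construction for General Parametric Models

For $X\sim P$, let $h_P$ be the density of $X+G$. We have $\|h_P-h_{P'}\|_1\le\min\{2\operatorname{TV}(P,P'),W_1(P,P')\}$.

In this subsection $\{F_\theta:\theta\in\Theta_0\}$ is an arbitrary model. Let $\kappa\ge1$, and let $\Theta\subset\mathbb R^q$ be an open convex set containing the $1/\kappa$-neighborhood of $\Theta_0$. Let $f_\theta$, $\theta\in\Theta$, be positive probability densities with $f_\theta=h_{F_\theta}$ on $\Theta_0$. Let $\psi_\theta:\mathbb R^m\to\mathbb R^q$ be estimating functions. We assume that $f_\theta$ and $\psi_\theta$ are continuously differentiable in $\theta$, and that for all $\theta,\theta'\in\Theta$ and unit vectors $u,v$:

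* **(R1)** $\int\psi_\theta\,\partial_vf_\theta=v$.
* **(R2)** Under $f_\theta$, the norms $\|u\cdot\psi_\theta\|_4$, $\|\partial_v\log f_\theta\|_2$ and $\|u\cdot\partial_v\psi_\theta\|_1$ are at most $\kappa$.
* **(R3)** $\|f_\theta-f_{\theta'}\|_1\ge\min\{|\theta-\theta'|,1\}/\kappa$.

Put $\Gamma_r=\sup_{\theta,|u|=1}\|u\cdot\psi_\theta\|_{L_r(f_\theta)}$, and let $[t]_a$ denote $t$ clipped to $[-a,a]$. The estimator solves
$$\int\psi_\theta\,[h_P-f_\theta]_{\eta f_\theta}=0.\tag{3.4}$$
Only the region where $h_P$ is close to $f_\theta$ responds to an attack. On that region the moments of $\psi_\theta$ are controlled by the model, whatever the outliers are.

**Theorem 3.2.** *There are $c_0,\eta_0\in(0,1)$, depending only on $\kappa$, with the following property. For $0<\eta\le\eta_0$, call $\theta\in\Theta_0$ a center of $P$ if $\|h_P-f_\theta\|_1<c_0\eta$. On the $W_1$-open set of laws that have a center, (3.4) has a solution $T(P)$ satisfying*
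$$|T(P)-\theta|\le\eta\ \text{ for every center }\theta,\qquad\operatorname{AIF}(T,P,p)\le4\Gamma_r\ \text{ for every }p\in[1,2].$$
*In particular, for small $\varepsilon$, the choice $\eta=3\varepsilon/c_0$ gives bias $O_\kappa(\varepsilon)$ and AIF at most $4\Gamma_r$ throughout the $\varepsilon$-contamination neighborhood of the model.*

*Proof.* Choose $a\in(0,1)$ with $2\kappa^2(2\kappa a)^{1/4}\le1/4$. Set $\eta_0=1/(4\kappa)$ and $c_0=(a/(8\kappa))^2$. Let $\Psi(P,\theta)$ be $\theta$ plus the left side of (3.4), and let $\theta_0$ be a center of $P$.

Suppose $|\theta-\theta_0|\le a\eta$. By (R2), $\|h_P-f_\theta\|_1\le c_0\eta+\kappa a\eta\le2\kappa a\eta$. So the set $O=\{|h_P-f_\theta|\ge\eta f_\theta\}$ has $f_\theta$-probability at most $2\kappa a$.

The derivative of the clipped term in direction $v$ equals $-\partial_vf_\theta$ off $O$, and has modulus at most $|\partial_vf_\theta|$ on $O$. By (R1) and (R2), almost everywhere along any segment in this ball,
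$$|u\cdot\partial_v\Psi|\le2\int_O|u\cdot\psi_\theta||\partial_vf_\theta|+\eta\int|u\cdot\partial_v\psi_\theta|f_\theta\le2\kappa^2(2\kappa a)^{1/4}+\kappa\eta\le\tfrac12 .$$
Also, by the Cauchy–Schwarz inequality,
$$|\Psi(P,\theta_0)-\theta_0|\le\kappa\big(\eta\|h_P-f_{\theta_0}\|_1\big)^{1/2}\le a\eta/8 .$$
Thus $\Psi(P,\cdot)$ has a unique fixed point $T(P)$ in the ball, and it lies within $a\eta/4$ of $\theta_0$. By (R3), two centers differ by at most $2\kappa c_0\eta\le a\eta/4$, so they give the same fixed point.

If $P'$ is close enough to $P$, it also has center $\theta_0$. The contraction property then gives
$$|T(P)-T(P')|\le2|\Psi(P,\theta)-\Psi(P',\theta)|,\qquad\theta=T(P').$$
Take a coupling $(X,X+\Delta)$ of $P$ and $P'$. Let $P_t$ be the law of $X+t\Delta$, and put $Y_t=X+t\Delta+G$ and $D_t=\{|h_{P_t}-f_\theta|<\eta f_\theta\}$. Differentiating the Gaussian kernel gives, for almost every $t$,
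$$\frac d{dt}\,u\cdot\Psi(P_t,\theta)=\mathbb E\big[1_{D_t}(Y_t)\,(u\cdot\psi_\theta(Y_t))\,(G\cdot\Delta)\big].$$
On $D_t$ the density of $Y_t$ is at most $2f_\theta$. Also $\|G\cdot\Delta\|_p\le\|\Delta\|_p$, because $p\le2$. By Hölder's inequality the derivative has modulus at most $2\Gamma_r\|\Delta\|_p$. Integrate in $t$ and optimize the coupling. ∎

## 4. Optimal Tradeoffs between Adversarial Robustness and Outlier Robustness

### 4.1 Known Noise Distribution

**Theorem 4.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for every $m$ and every $F\in\mathcal C$.*

*(a) There is a single functional $T$ such that*
$$\operatorname{AIF}^*(T,p)\le C\sqrt{\min\{r,m\}}\quad\text{for all }p\in[1,2],$$
*and such that, for all $P,P',\theta$ with $\operatorname{TV}(P',F_\theta)\le\varepsilon\le\varepsilon_0$,*
$$|T(P)-\theta|\le C\big(\varepsilon+W_1(P,P')\big).$$

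*(b) If $F$ satisfies (3.1), then for all $\varepsilon\in(0,1/2)$ and $B>0$,*
$$A_p(\{F\},\varepsilon,B)\ge\frac{c\,\varepsilon^{1+1/r}\sqrt{\min\{r,m\}}}{\kappa B}.$$

*(c) If $\varepsilon\le\varepsilon_0$ and $B\ge C\varepsilon$, then $A_1(\{F\},\varepsilon,B)\le C(1+\varepsilon\sqrt m/B)$.*

*Proof.* See Appendix A. ∎

For fixed $\kappa$ and $\varepsilon\le\varepsilon_0$, parts (a) and (b) give
$$A_p(\{F\},\varepsilon,C\varepsilon)\asymp\sqrt{\min\{r,m\}},$$
uniformly in $p$, $m$ and $F$. Parts (b) and (c) give $A_1\asymp1+\varepsilon\sqrt m/B$, uniformly in $\varepsilon$ as well. The familiar bias $\varepsilon\sqrt m$ of the spatial and coordinatewise medians is therefore unavoidable for any estimator with bounded $\operatorname{AIF}^*(T,1)$.

### 4.2 Unknown Noise Distribution

**Theorem 4.2.** *Let $1\le p<2$ and $0<\varepsilon<1/2$. There are constants $c,C>0$, depending only on $p$ and $\varepsilon$, such that for all $m$ and all $B\ge C$,*
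$$c\Big(1+\frac{m^{1/p-1/2}}B\Big)\le A_p(\mathcal C,\varepsilon,B)\le C\Big(1+\frac{m^{1/p-1/2}}B\Big).$$

*Proof.* See Appendix B. ∎

We now describe the weights behind the upper bound. Let $b\in[1,m^\alpha]$ be the target order of the bias, and put
$$s=\frac1{2\alpha}=\frac p{2-p},\qquad\Lambda=2sb^2,\qquad\phi(\lambda)=\frac{\lambda^{s-1}}m\Big(1-\frac\lambda\Lambda\Big)^{-s}\quad(0<\lambda<\Lambda).$$
For a random vector $z$ on a finite probability space, consider the equations
$$\Sigma=\tfrac12I+\mathbb E[wzz^T],\qquad M=\phi(\Sigma),\qquad w=\frac1{1+z^TMz}.\tag{4.1}$$
The power of $\lambda$ controls the $r$th moments of the weighted data. The second factor is a barrier, in the spirit of [3], and controls their second moments.

**Proposition 4.3.** *The system (4.1) has a unique solution with $w>0$ and $\Sigma\prec\Lambda I$. It minimizes a strictly convex function and depends smoothly on $z$. With $y=\sqrt w\,z$ and $C=C(p)$, every unit vector $u$ satisfies*
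$$\operatorname{tr}M\le4,\qquad\|u\cdot y\|_2\le Cb,\qquad\|u\cdot y\|_r\le m^\alpha.\tag{4.2}$$
*If $z$ is perturbed in direction $\dot z$, then $g=-\dot w/w$ can be written as $g_1+g_2$, where*
$$\|g_1\|_p\le\frac Cb\|\dot z\|_p,\qquad\|g_2\|_2\le\frac{Cm^\alpha}{b^2}\|\dot z\|_p.\tag{4.3}$$
*If $\dot z=z$, then $\|g\|_2\le4$.*

*Proof.* See Appendix C. ∎

The estimator applies (4.1) to the pairwise differences of the data. It then takes a weighted mean of the points whose average pair weight exceeds one half by a fixed margin.

## 5. Examples

### 5.1 Joint Location-Scatter Estimation

Let $F_\theta=N(\mu,\Sigma)$ with $0\preceq\Sigma\preceq I$, and measure $\theta=(\mu,\Sigma)$ in the norm $(|\mu|^2+\|\Sigma\|_F^2)^{1/2}$. Take $\Theta=\{-I/2\prec\Sigma\prec2I\}$, let $f_\theta$ be the density of $N(\mu,\Sigma+I)$, and put
$$\psi_\theta(y)=\big(y-\mu,\ (y-\mu)(y-\mu)^T-\Sigma-I\big).$$
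Differentiating $\int\psi_\theta f_\theta=0$ gives (R1). The functions in (R2) are Gaussian polynomials of degree at most two with bounded $L_2$ norms. Gaussian hypercontractivity therefore gives (R2) and $\Gamma_r\le Cr$.

Condition (R3) follows from [1]: if the total variation distance $d$ between $N(\mu_1,V_1)$ and $N(\mu_2,V_2)$ is below $1/600$, then $|V_1^{-1/2}(\mu_1-\mu_2)|$ and $\|V_1^{-1/2}V_2V_1^{-1/2}-I\|_F$ are at most $200d$.

Theorem 3.2 now gives bias $O(\varepsilon)$ and AIF $O(p/(p-1))$ throughout the contamination neighborhood. The constants are absolute, although the number of parameters is of order $m^2$.

### 5.2 Robust Linear Regression

Suppose that the covariates $x$ and the response $y$ are jointly Gaussian, with unknown covariance satisfying $aI\preceq\Sigma\preceq I$. The regression vector $\Sigma_{xx}^{-1}\Sigma_{xy}$ is a Lipschitz function of $\Sigma$ near this set, with a constant depending only on $a$. Composing it with the estimator of Section 5.1 gives, for small $\varepsilon$, bias $O_a(\varepsilon)$ and AIF $O_a(p/(p-1))$. Both the outliers and the attack may affect covariates and responses.

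## 6. Conclusion

For the parametric models considered here, dimension-free outlier robustness is compatible with dimension-free adversarial robustness for every $p>1$. For location we found the exact order of the price, and we found the whole tradeoff when $p=1$ or when only a covariance bound is known.

Two questions remain open. First, Theorems 3.2 and 4.1 are population results. On a sample, Theorem 4.1(a) adds the $W_1$ sampling error to the bias, and this is in general small only when $N$ is exponential in $m$. For Gaussian data, Proposition 3.1 shows that bounded error and bounded AIF require $N\gtrsim m^{r/2}$. We do not know whether polynomially many samples suffice. Second, for known $F$ and $1<p<2$, we have not determined the tradeoff when the bias is much larger than its optimal order.

## Appendix A. Proof of Theorem 4.1

**Verification of (R1)–(R3).** Let $Z\sim F$, let $f$ be the density of $Y=Z+G$, and let $f_\theta=f(\cdot-\theta)$. The score of $f$ and its Jacobian are
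$$\hat G(y)=-\nabla\log f(y)=\mathbb E[G\mid Y=y],\qquad\nabla\hat G(y)=I-\operatorname{Cov}(G\mid Y=y).$$
For unit $u,v$, Jensen's inequality gives
$$\|u\cdot\hat G\|_k\le\|G_1\|_k,\qquad\|u^T(\nabla\hat G)v\|_2\le3,\qquad\|(\nabla\hat G)v\|_2\le3\sqrt m .$$
Thus the smoothed score has Gaussian moments even if $F$ is heavy tailed.

Since $\mathbb E[(u\cdot Y)(u\cdot\hat G)]=1$ and $\mathbb E(u\cdot Y)^2\le2$, we have $\mathbb E(u\cdot\hat G)^2\ge1/2$. The event $|\hat G|^2>48m$ has probability at most $1/48$, so it contributes at most $\sqrt{3/48}=1/4$ to this expectation. Therefore
$$\psi_0=\frac{\hat G}{\sqrt{1+|\hat G|^2/(48m)}}\qquad\text{satisfies}\qquad Q=\mathbb E[\psi_0\hat G^T]\succeq I/6 .$$

Take the estimating function $Q^{-1}\psi_0(\cdot-\theta)$. Then (R1) holds and $\Gamma_r\le C\sqrt{\min\{r,m\}}$. Condition (R2) follows from the bounds above and
$$|u^T(\nabla\psi_0)v|\le|u^T(\nabla\hat G)v|+|u\cdot\hat G|\,|(\nabla\hat G)v|/\sqrt{48m}.$$
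For (R3), take $u$ in the direction of $\theta'-\theta$ and integrate $[u\cdot(y-\theta)]_3$ against $f_{\theta'}-f_\theta$. Since $\mathbb P(|u\cdot Y|\le2)\ge1/2$, we obtain $\|f_\theta-f_{\theta'}\|_1\ge\min\{|\theta-\theta'|,1\}/6$. So Theorem 3.2 applies with absolute constants $c_0,\eta_0$.

**Proof of (a).** We combine the local estimators across scales. For $j\in\mathbb Z$, put $b_j=\max\{1,2^j\}$ and $\eta_j=\eta_0\min\{1,2^j\}$. Define $T_j$ by dividing the data by $b_j$, applying Theorem 3.2 with $\eta_j$ to the noise $Z/b_j$, and multiplying the result by $b_j$. The law of $Z/b_j$ lies in $\mathcal C$, and this rescaling preserves the AIF bound.

Put $\varepsilon_0=c_0\eta_0/4$ and
$$D(P,\theta)=\inf\{\operatorname{TV}(P',F_\theta)+W_1(P,P'):\ \operatorname{TV}(P',F_\theta)\le\varepsilon_0\},\qquad d(P)=\inf_\theta D(P,\theta).$$
Both functions are $1$-Lipschitz in $P$ for $W_1$. At scale $b_j$, the smoothed densities of $P$ and $F_\theta$ differ in $L_1$ by at most $2\operatorname{TV}(P',F_\theta)+W_1(P,P')/b_j$. Hence
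$$D(P,\theta)<\varepsilon_02^j\quad\Longrightarrow\quad T_j(P)\text{ is defined and }|T_j(P)-\theta|\le2^j.\tag{A.1}$$

Let $\chi(t)=(1-|t|)_+$. When $d(P)>0$, set
$$T(P)=\sum_j\chi\big(\log_2(d(P)/\varepsilon_0)+2-j\big)\,T_j(P).$$
The weights sum to one. Near $P$ they vanish unless $2d(P)\le\varepsilon_02^j\le8d(P)$. When $d(P)=0$, set $T(P)=\lim_{j\to-\infty}T_j(P)$, which exists by (A.1).

Fix $\theta$, and take a near minimizer $\theta^*$ of $D(P,\cdot)$ with $D(P,\theta^*)\le D(P,\theta)$. By (A.1), $|\theta-\theta^*|\le4D(P,\theta)/\varepsilon_0$. Also $|T(P)-\theta^*|$ is at most $8d(P)/\varepsilon_0$ if $d(P)>0$, and can be made arbitrarily small if $d(P)=0$. This proves
$$|T(P)-\theta|\le CD(P,\theta),\tag{A.2}$$
which is the required error bound.

Near a law with $d(P)>0$, at most three terms occur in $T$. Their weights are $C/d(P)$-Lipschitz, and their values lie within $Cd(P)$ of $\theta^*$. Hence $\operatorname{AIF}(T,P,p)\le C\sqrt{\min\{r,m\}}+C$. If $d(P)=0$, then (A.2) gives $|T(P')-T(P)|\le CW_1(P,P')$ for all $P'$. This proves (a).

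**Proof of (b).** Let $T$ have bias at most $B$ and Lipschitz constant $L<\infty$. Apply Proposition 3.1 to $t=T(P_N)$ with $R=2B$. Given $y$, the data (3.2) are i.i.d. from a law $P_{\theta,y}\in\mathcal N_\varepsilon(F_\theta)$. Hence
$$|t-\theta|\le B+LW_2(P_N,P_{\theta,y}).$$
The mean square of the last term does not depend on $\theta$. It tends to zero as $N\to\infty$, by dominated convergence in $y$. So the hypothesis of the proposition holds for large $N$, and its second bound gives (b).

**Proof of (c).** Split the coordinates into at most $2m/k$ blocks of size at most $k\le m$, and apply (a) to each marginal. The bias is at most $C\varepsilon\sqrt{2m/k}$. Under a displacement $\Delta$ with blocks $\Delta^{(i)}$, the estimate moves by at most
$$C\sqrt k\Big(\sum_i(\mathbb E|\Delta^{(i)}|)^2\Big)^{1/2}\le C\sqrt k\;\mathbb E|\Delta| .$$
For $B\ge2C\varepsilon$, take $k=\lceil2C^2\varepsilon^2m/B^2\rceil$. ∎

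## Appendix B. Proof of Theorem 4.2

Constants in this appendix depend on $p$ and $\varepsilon$. Let $\mathcal N$ be the union of $\mathcal N_\varepsilon(F_\theta)$ over $F\in\mathcal C$ and $\theta\in\mathbb R^m$.

**Lower bound.** Let $T$ have bias at most $B$, where $B\ge1$, and Lipschitz constant $L\ge1$. We may assume that $L\le\sqrt m$ and that $m$ is large, since otherwise there is nothing to prove. Use (3.2) with $N=m$, $F=N(0,I/25)$, contamination $\varepsilon/2$ and $R=2(B+1)$. Let $Z$ be the matrix with columns $z_n$.

By the standard binomial and Gaussian matrix tail bounds, with probability at least $1-2e^{-cm}$ at most $\varepsilon m$ of the $\xi_n$ are nonzero and $\|Z\|\le3\sqrt m/5$. On this event, the points with $\xi_n=0$ have second moment matrix about $\theta$ at most $I$. So their centered empirical law is in $\mathcal C$, and their mean is within $1$ of $\theta$. Hence $|T(P_N)-\theta|\le B+1$.

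Off this event, comparison with the point mass at $\theta$ gives
$$|T(P_N)-\theta|\le B+L\big(|y|+\|Z\|_F/\sqrt m\big).$$
The root mean square error is therefore at most $B+1+C\sqrt m(R+\sqrt m)e^{-cm/4}$, which is at most $R$ for large $m$. The first bound of Proposition 3.1 gives $LR\ge\varepsilon m^\alpha/80$.

**Upper bound.** Fix $b\in[1,m^\alpha]$ and put $L_b=m^\alpha/b$. We construct a functional with bias at most $Cb$ and Lipschitz constant at most $CL_b$. Taking $b=\min\{B/C,m^\alpha\}$ then proves the theorem.

It suffices to work with finitely supported laws and extend by continuity. These laws are dense in $\mathcal P_p$. They are also dense in $\mathcal N$ with $\theta$ held fixed, because conditioning the noise on a finite partition preserves its mean and reduces its covariance.

*Step 1: the estimator at unit scale.* Put $\gamma=(1/2-\varepsilon)/4$. Let $X=(x_i)$ be a random vector on a finite probability space. Apply (4.1) on the product space to $z_{ij}=\gamma(x_i-x_j)/4$. Define
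$$\bar w_i=\mathbb E_jw_{ij},\qquad a_i=(\bar w_i-\tfrac12-\gamma)_+^2,\qquad T_1(X)=\frac{\mathbb E[aX]}{\mathbb Ea}.$$
By uniqueness in (4.1), $T_1$ depends only on the law of $X$.

Suppose that this law is in $\mathcal N$. After splitting atoms, let $\mathcal I$ be the inlier event, of probability $1-\varepsilon$. By (4.2),
$$\mathbb E[1_{\mathcal I\times\mathcal I}(1-w)]\le\mathbb E[1_{\mathcal I\times\mathcal I}\,z^TMz]\le2(\gamma/4)^2\operatorname{tr}M\le\gamma^2/2 .$$
By (4.3), the map $X\mapsto w$ is $CL_b/b$-Lipschitz from $L_p$ to $L_1$. So the left side stays below $\gamma^2$ when $X$ moves by at most $\delta_0=cb/L_b$.

In that case Markov's inequality gives an event $\mathcal I'\subset\mathcal I$, of probability at least $1/2$, on which $\bar w\ge1-\varepsilon-\gamma$ and so $a\ge4\gamma^2$. Thus $\mathbb Ea\ge2\gamma^2$ at every law whose distance from $\mathcal N$ is less than $\delta_0$. Steps 2 and 3 concern such laws.

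*Step 2: moments and bias.* If $a_i,a_k>0$, then $\mathbb E_j\min\{w_{ij},w_{kj}\}\ge\bar w_i+\bar w_k-1\ge2\gamma$. Since $z_{ik}=z_{ij}-z_{kj}$ and $w\le\sqrt w$, it follows that
$$2\gamma|u\cdot z_{ik}|\le\mathbb E_j|u\cdot y_{ij}|+\mathbb E_j|u\cdot y_{kj}| .$$
Average over $k$ with weights $a_k/\mathbb Ea$ and use (4.2). For unit $u$ this gives
$$\|1_{\{a>0\}}u\cdot(X-T_1)\|_2\le Cb,\qquad\|1_{\{a>0\}}u\cdot(X-T_1)\|_r\le Cm^\alpha.\tag{B.1}$$
For a law in $\mathcal N$ with parameter $\theta$, we also have $\mathbb E[1_{\mathcal I'}|u\cdot(X-\theta)|]\le1$. Together with (B.1) and $\mathbb P(\mathcal I')\ge1/2$, this gives $|T_1-\theta|\le Cb$.

*Step 3: derivatives.* The map $T_1$ is continuously differentiable, with
$$\dot T_1=\frac{\mathbb E[a\dot X]+\mathbb E[\dot a(X-T_1)]}{\mathbb Ea},\qquad|\dot a_i|\le1_{\{a_i>0\}}\mathbb E_j|g_{ij}| .$$
By (4.3), (B.1) and Hölder's inequality,
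$$|\dot T_1|\le C\big(\|\dot X\|_p+m^\alpha\|g_1\|_p+b\|g_2\|_2\big)\le CL_b\|\dot X\|_p.\tag{B.2}$$
For the dilation $\dot X=X$ we have $\|g\|_2\le4$, and therefore
$$|\dot T_1-T_1|\le Cb.\tag{B.3}$$

*Step 4: arbitrary laws.* For $X\sim P$, set
$$\tau(P)=1+\frac{\operatorname{dist}_{W_p}(P,\mathcal N)}{\delta_0},\qquad T(P)=\tau(P)\,T_1\big(X/\tau(P)\big).$$
Division by $\tau\ge1$ maps $\mathcal N$ into itself, so the law of $X/\tau(P)$ is at distance less than $\delta_0$ from $\mathcal N$. On $\mathcal N$ we have $T=T_1$, so the bias bound is unchanged.

By (B.2) and (B.3), the partial derivatives of $\tau T_1(X/\tau)$ are bounded by $CL_b$ in $X$ and by $Cb$ in $\tau$. Since $\tau$ is $CL_b/b$-Lipschitz, integrating along an optimal coupling shows that $T$ is $CL_b$-Lipschitz. ∎

## Appendix C. Proof of Proposition 4.3

**Step 1: existence and moment bounds.** Let $\Phi'=\phi$, and consider
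$$w\mapsto\operatorname{tr}\Phi\big(\tfrac12I+\mathbb E[wzz^T]\big)+\mathbb E[w-\log w]$$
on the set $\{w>0,\ \Sigma\prec\Lambda I\}$. Its Hessian is positive definite, and it tends to infinity at the boundary and at infinity. Its stationarity equation is (4.1). This gives existence, uniqueness and smoothness.

We have $y^TMy=1-w\le1$ and $\mathbb E[yy^T]=\Sigma-I/2$. So the eigenvalues of $\Sigma$ satisfy
$$\sum_i(\lambda_i-\tfrac12)\phi(\lambda_i)\le1 .$$
For $\lambda\le b^2$, Bernoulli's inequality gives $\phi(\lambda)\le2\lambda^{s-1}/m$. Splitting the eigenvalues at $1$ gives $\operatorname{tr}M\le4$ and $\lambda_i\phi(\lambda_i)\le2$. Splitting at $b^2$, and using $b^{2s}\le m$, gives
$$\|M\|\le2/b^2.\tag{C.1}$$
The inequality $\lambda_i\phi(\lambda_i)\le2$ implies $\lambda_i\Lambda/(\Lambda-\lambda_i)\le2m^{2\alpha}$. Put $R=(\Lambda I-\Sigma)^{-1/2}$ and $L_b=m^\alpha/b$. Splitting at $\Lambda/2$ gives
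$$\|R\|\le L_b/b.\tag{C.2}$$

Next, $\|u\cdot y\|_2\le|\Sigma^{1/2}u|$ and $\|u\cdot y\|_\infty\le|M^{-1/2}u|$ for all $u$. Since $\Sigma$ and $M$ commute, interpolation gives
$$\|u\cdot y\|_r\le|\Sigma^{1/r}M^{-\alpha}u|=m^\alpha\big|(I-\Sigma/\Lambda)^{1/2}u\big|,\tag{C.3}$$
where we used $\alpha s=1/2$ and $\alpha(s-1)=1/r$. This proves (4.2).

**Step 2: linearization.** Put $\delta=\|\dot z\|_p$, $e=\sqrt w\,\dot z$ and $V=\mathbb E[ey^T]$. Let $S$ map a matrix $D$ to the function $y^TDy$, so that $S^*g=\mathbb E[gyy^T]$. Let $H$ be the derivative of the matrix function $\phi$ at $\Sigma$, and put $K=SHS^*$. Differentiating (4.1) gives
$$(I+K)g=2y^TMe+SH(V+V^T).\tag{C.4}$$

Write $\phi=\phi_1+\phi_2$ with $\phi_1(\lambda)=\lambda^{s-1}/m$, and split $H=H_1+H_2$ and $K=K_1+K_2$ accordingly. Both $\phi_1$ and $\phi_2$ are nondecreasing, so $K_1$ and $K_2$ are positive semidefinite on $L_2$.

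If $\dot z=z$, the right side of (C.4) is $2(1-w)+2K1$. Then $g=2-2(I+K)^{-1}w$, and $\|g\|_2\le4$.

Put $U=SH_2^{1/2}$. We will prove the following estimates:
$$\|U^*h\|_F\le CL_b\|h\|_p,\qquad\|H_2^{1/2}V\|_F\le CL_b\delta/b,\tag{C.5}$$
$$\|SH_1(V+V^T)\|_p\le Cm^{-\alpha}\delta,\tag{C.6}$$
$$\|(I+K_1)^{-1}\|_{L_p\to L_p}\le10.\tag{C.7}$$
To see that they imply (4.3), set
$$g_1=(I+K_1)^{-1}\big(2y^TMe+SH_1(V+V^T)\big).$$
Since $|My|\le\|M\|^{1/2}$, (C.1), (C.6) and (C.7) give $\|g_1\|_p\le C\delta/b$. The remainder $g_2=g-g_1$ solves
$$(I+K_1+UU^*)g_2=UD,\qquad D=H_2^{1/2}(V+V^T)-U^*g_1 .$$
Taking the inner product with $g_2$ gives $\|g_2\|_2^2+\|U^*g_2\|_F^2\le\|U^*g_2\|_F\|D\|_F$. Hence $\|g_2\|_2\le\|D\|_F/2\le CL_b\delta/b$, as required.

**Step 3: proof of (C.5).** Let $\beta(\lambda)=(1-\lambda/\Lambda)^{-s}$. For $\lambda>\mu$, the inequality $1-t^s\le s(1-t)$ on $[0,1]$ gives
$$\phi_2(\lambda)-\phi_2(\mu)=(\phi_1(\lambda)-\phi_1(\mu))(\beta(\mu)-1)+\phi_1(\lambda)(\beta(\lambda)-\beta(\mu))\le(\lambda-\mu)\phi(\lambda)\Big(\frac{s^2}\Lambda+\frac s{\Lambda-\mu}\Big).$$
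Therefore every matrix $D$ satisfies
$$\|H_2^{1/2}D\|_F^2\le2s^2\big(\|M^{1/2}DR\|_F^2+\|RDM^{1/2}\|_F^2\big).$$

By (C.3), $\|u\cdot Ry\|_r\le L_b|u|$. The triangle inequality in $L_{r/2}$ then gives $\|DRy\|_r\le L_b\|D\|_F$. By duality, every random vector $v$ satisfies
$$\|\mathbb E[v(Ry)^T]\|_F\le L_b\|v\|_p .$$
Taking $v=hM^{1/2}y$ proves the first bound in (C.5). Taking $v=M^{1/2}e$ gives $\|M^{1/2}VR\|_F\le\sqrt2L_b\delta/b$. Finally, $\|RVM^{1/2}\|_F\le\|R\|\,\mathbb E|e|\le L_b\delta/b$ by (C.2). This proves the second bound.

**Step 4: Schatten estimates and proof of (C.6).** Put $\rho=\Sigma^s/m$, so that $\|\rho\|\le2$. Define $A:\mathbb C^m\to L_2$ by $Au=y^T\Sigma^{-1/2}u$, and identify functions with multiplication operators. Then $\|A\|\le1$,and for $h\ge0$,
$$\|h^{1/2}A\rho^{1/2}\|_{S_2}^2=\mathbb E[h\,y^T\phi_1(\Sigma)y]\le\mathbb Eh .$$
Interpolation gives
$$\|h^tA\rho^t\|_{S_{1/t}}\le(\mathbb Eh)^t,\qquad0\le t\le\tfrac12.\tag{C.8}$$
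For a complex function $h$, let $\widehat h=A^*hA=\Sigma^{-1/2}\mathbb E[hyy^T]\Sigma^{-1/2}$. Applying (C.8) twice to $|h|^k$, with Hölder's inequality for Schatten norms, gives
$$\|\rho^t\,\widehat h\,\rho^{t'}\|_{S_k}\le\|h\|_k\qquad\text{for }t,t'\in[0,\tfrac12],\quad t+t'=\frac1k.\tag{C.9}$$

Define $E:\mathbb C^m\to L_2$ by $Eu=e^Tu$, and take $h=|e|^p$. On the support of $h$ we can factor
$$m^{-\alpha}V=(h^{-\alpha}E)^*(h^\alpha A\rho^\alpha),\qquad\|h^{-\alpha}E\|_{S_2}^2=\mathbb Eh .$$
Since $1/2+\alpha=1/p$, (C.8) gives
$$\|V\|_{S_p}\le m^\alpha\delta.\tag{C.10}$$

We now decompose $H_1$. Let $J=\lceil s/2\rceil-1$ and $a=s-1-2J\in(-1,1]$. With $\lambda/\mu=e^{2t}$,
$$\frac{\lambda^{s-1}-\mu^{s-1}}{\lambda-\mu}=(\lambda\mu)^{(s-2)/2}\Big(\sum_{j=1}^J2\cosh((s-2j)t)+\frac{\sinh(at)}{\sinh t}\Big).$$
By the facts in Section 2.2,
$$H_1D=\frac1m\int\Sigma^{l-1}D\,\Sigma^{s-1-l}\,d\nu(l).\tag{C.11}$$
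Here $\nu$ has unit masses at $j$ and $s-j$ for $1\le j\le J$, together with a measure of total variation $|a|$ on the line $\operatorname{Re}l=s/2$.

For a test function $h$, (C.11) gives
$$\mathbb E[h\,SH_1D]=m^{-2\alpha}\int\operatorname{tr}\big(D\rho^{(s-l-1/2)/s}\,\widehat h\,\rho^{(l-1/2)/s}\big)\,d\nu(l).$$
The two exponents have nonnegative real parts summing to $2/r$. Use half of each real part in (C.9). The remaining powers of $\rho$ contribute a factor at most $2$, since imaginary powers are unitary. Hence $\|SH_1D\|_p\le Cm^{-2\alpha}\|D\|_{S_p}$. With (C.10), this proves (C.6).

**Step 5: proof of (C.7).** The norm of $K_1$ can be of order $s$, so we cannot use a Neumann series. Instead we show that enough of its positivity on $L_2$ survives on $L_p$. If $s=1$ then $K_1=0$, so assume $s>1$.

Let $h$ be real with $\|h\|_p=1$. For $\zeta\in\mathbb C$, put $h_\zeta=\operatorname{sign}(h)|h|^{p(1+\zeta)/2}$, with value zero where $h=0$. Then
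$$h_{1/s}=h,\qquad\|h_{-1/s}\|_r=1,\qquad\mathbb E[h\,h_{-1/s}]=1 .$$
By (C.11),
$$\mathbb E[h_{-\zeta}K_1h_\zeta]=\int F_l(\zeta)\,d\nu(l),\qquad F_l(\zeta)=\operatorname{tr}\big(\widehat{h_{-\zeta}}\,\rho^{l/s}\,\widehat{h_\zeta}\,\rho^{1-l/s}\big).$$
Each $F_l$ is entire. All four matrices in the trace equal their transposes, so $F_l$ is even and $F_l=F_{s-l}$.

Put $l_*=\min\{\operatorname{Re}l,s-\operatorname{Re}l\}$ and $\vartheta=l_*/s\le1/2$. We claim that
$$|F_l(\zeta)|\le1\qquad\text{for }|\operatorname{Re}\zeta|\le2\vartheta.\tag{C.12}$$
By symmetry, assume $\operatorname{Re}l=l_*$ and $x=\operatorname{Re}\zeta\in[0,2\vartheta]$. Distribute the real powers of $\rho$ as follows:

* $\widehat{h_\zeta}$ receives exponents $x/2$ and $1/2$;
* $\widehat{h_{-\zeta}}$ receives exponents $1/2-\vartheta$ and $\vartheta-x/2$.

All four exponents lie in $[0,1/2]$. By (C.9), the two factors have norm at most one in $S_{2/(1+x)}$ and $S_{2/(1-x)}$ respectively. Hölder's inequality proves (C.12).

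The odd map $\omega=\tan(\pi\zeta/(8\vartheta))$ sends the open strip conformally onto the unit disc. So $F_l$ is an even power series in $\omega$ whose coefficients have modulus at most one. Evaluating at $\zeta=1/s$ gives
$$|F_l(1/s)-F_l(0)|\le\frac{\omega^2}{1-\omega^2}=\frac12\Big(\sec\frac\pi{4l_*}-1\Big).$$

If $s>2$, every $l_*$ is at least one. The Taylor coefficients of the secant are nonnegative, so the last expression is at most $(\sqrt2-1)/(2l_*^2)$. Its integral against $|\nu|$ is then at most
$$\frac{\sqrt2-1}2\Big(\frac{\pi^2}3+1\Big)<0.9 .$$
If $1<s\le2$, then $l_*=s/2$ and $|\nu|$ has mass $s-1$. Since $\cos(\pi/(2s))\ge(s-1)/s$, the integral is at most $1/2$.

Finally, $\int F_l(0)\,d\nu(l)=\mathbb E[h_0K_1h_0]\ge0$. Hence
$$\|(I+K_1)h\|_p\ge\mathbb E[h_{-1/s}(I+K_1)h]\ge1-0.9 .$$
The probability space is finite, so this proves (C.7) and completes the proof. ∎
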